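# Upload–Error Trade-offs for Fault-Tolerant, Statistically Private Counting under the Client-Server-Verifier Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

In the client-server-verifier setup of Sun and He, $N$ clients send messages to $n$ servers, the servers publish without talking to one another, and a verifier estimates a count. Their mechanism loses the count if one server is rejected. We ask what it costs to survive $\theta$ rejections while staying private against all other clients and $n-1-\theta$ colluding servers.

We prove a lower bound for every *statistically* private protocol with this message pattern. The sharing scheme, the correlated randomness dealt by clients, the server functions and the decoder are all arbitrary. Let $\rho\le 1/32$ be the concentrated privacy parameter and $\delta\le\rho/8$ the failure probability. Suppose that $N\ge\max\{n^4,n^2/\rho\}$, and that $1/\rho$, $\log N$ and $\log(1/\delta)$ are at most polynomial in $n$. For $\theta=(n-1)/2$, uploads of $L$ bits per client force mean squared error $\Omega(n^2/(\rho\log(nL)))$. The optimal error $\Theta(n/\rho)$ therefore requires $2^{\Omega(n)}$ bits of upload for a one-bit input. A recursive construction matches the bound for $n^\gamma\le\log L\le n$, for every fixed $\gamma\in(0,1)$. For $\theta+1\le n^{1-\gamma}$, the optimal error with polynomial uploads is $\Theta(n(\theta+1)/\rho)$.

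## 1 Introduction

Distributed differential privacy (DP) replaces a trusted curator with several servers. Clients secret-share their records, and each server adds noise to what it holds. Biswas and Cormode [2] made this computation verifiable. Sun and He [1] developed a general framework for it, VDDP, and an efficient instantiation, VDDLM.

Verification identifies a faulty server, but it does not recover the result. VDDP therefore has two thresholds. A protocol is $\theta$-complete if an honest client is still counted when $\theta$ of its servers are rejected, and privacy must hold against $\tau$ colluding servers. Threshold secret sharing allows $\tau+\theta=n-1$. VDDLM, however, uses additive sharing. It has $\theta=0$ and mean squared error $O(n/\epsilon^2)$.

The framework leaves much room to improve on this, because it does not restrict what a share contains. Clients could deal common seeds, shares of seeds, multiplication triples or noise of their own. Servers could process all of these nonlinearly. We show that, with statistical privacy and many clients, none of this gives both optimal error and tolerance of half the servers unless uploads are exponential.

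The statements below assume the parameter regime of the abstract. The lower bounds apply to $(\epsilon,\delta)$-DP with $\rho=\epsilon^2/2$.

- We prove a lower bound on the error of every protocol in terms of its upload $L$. For $\tau=\theta=(n-1)/2$ the bound is $\Omega(n^2/(\rho\log(nL)))$. Server output length and running time are unrestricted. **(Section 4)**
- We give a recursive construction that matches this bound up to a constant for $n^\gamma\le\log L\le n$. **(Section 5.1)**
- We deduce the optimal error in two further cases: polynomial uploads with $\theta+1\le n^{1-\gamma}$ and $\tau=n-1-\theta$, and unlimited uploads with any thresholds. **(Section 5.2)**

### 1.1 Related Work

Table 1 compares the scope of the closest lower bounds. Beimel, Nissim and Omri [3] and Chan, Shi and Song [4] proved square-root error bounds for information-theoretic multiparty summation. These explain the error of VDDLM at $\theta=0$, but give no additional cost for failures. Vithana et al. [8] optimize correlated Gaussian noise under user dropouts.

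**Table 1.** Scope of lower bounds for private aggregation.

| | Protocols covered | Cost of failures | Depends on upload |
|---|---|---|---|
| Chan et al. [4] | arbitrary, statistically private | no | no |
| Vithana et al. [8] | Gaussian noise, linear decoder | yes, of users | no |
| ViSA [7] | three servers, replicated independent noise | detection only | no |
| **This paper** | arbitrary, statistically private, non-communicating servers | yes, of servers | yes |

Noise can be generated without interaction from keys held by subsets of servers [5, 6, 7]. Exponential key requirements are known for exact tasks, such as share conversion from replicated sources [5] and conference key distribution [9]. Our protocols need not contain anything resembling a key, and approximately common noise is enough for them. We know of no earlier superpolynomial upload bound for private counting.

Several of our steps have precedents. Rerunning corrupted parties against a fixed honest message is the residual-function attack [10]. Conditional resampling underlies the copy lemma of Zhang and Yeung [11]. Testing some tensor factors to learn about another resembles quantum sampling [12].

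Our constructions use span program witnesses [13]. Their base case is Belovs's solution for group testing [14], which Ambainis et al. [15] extended to gaps. The polynomial-size construction uses a Gaussian erasure code [16].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $T+i=T\cup\{i\}$ and $S-i=S\setminus\{i\}$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats, and $\log$ has base two. For a Hilbert-valued $v$, the notation $\operatorname{Var}(v\mid Y)$ means the number $\mathbb E\|v-\mathbb E[v\mid Y]\|^2$.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $N$, $n$ | numbers of clients and servers |
| $\theta$, $\tau$ | numbers of rejected and colluding servers |
| $t=n-\theta$ | size of an accepted set $S$ |
| $h=n-\tau$ | number of servers outside a coalition $T$ |
| $g=t-\tau\ge1$ | gap between the thresholds |

**Definition 2.1.** Two distributions are *$(\rho,\delta)$-close* if they are within total variation $\delta$ of distributions $P_0$ and $P_1$, respectively, whose Rényi divergences of every order $\alpha>1$ are at most $\alpha\rho$ in both directions.

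This is concentrated DP [17] with a failure probability. The guarantee of $(\epsilon,\delta)$-DP implies $(\epsilon^2/2,\delta)$-closeness [17, 18]. Conversely, $(\rho,\delta)$-closeness implies $(\epsilon,(2+e^\epsilon)\delta)$-DP with $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.

The Hellinger distance $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ satisfies $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{Hel}^2\le2\,\mathrm{TV}$. Hence, for $(\rho,\delta)$-close distributions with $8\delta\le\rho$,

$$\mathrm{Hel}\le\sqrt\rho+2\sqrt{2\delta}\le2\sqrt\rho.\tag{1}$$

## 3 Privacy Definition

### 3.1 Client-Server-Verifier Setup

We model the mechanism underneath a VDDP protocol, with commitments and proofs removed and pseudorandom coins replaced by true ones. VDDLM's sampling circuit is analyzed at this level in [1]. We also allow the servers pre-shared keys, which only strengthens the lower bound.

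**Definition 3.1 (Protocol).** A protocol has public coins $\phi$ and keys $(r_A)_{A\in\mathcal A}$, all independent. Here $\mathcal A$ is a fixed family of sets of servers that contains every singleton. The key $r_A$ may have any length and is known to the servers in $A$.

1. Client $j$ holds $x_j\in\{0,1\}$. Using fresh coins, it samples $s_j=(s_{j,1},\dots,s_{j,n})$ from a distribution determined by $(j,x_j,\phi)$, and sends $s_{j,i}$ to server $i$.
2. Server $i$ publishes $y_i$, an arbitrary function of $\phi$ and its state $\mathbf c_i=((s_{j,i})_{j},(r_A)_{A\ni i})$.
3. For each set $S$ of $t$ servers, the verifier has an estimator $F_S(\phi,(y_i)_{i\in S})$.

The *error* is $V=\max_{x,S}\mathbb E(F_S-\sum_jx_j)^2$. The protocol has *size* at most $L\ge1$ if, given $\phi$, each $s_j$ lies in a set of at most $2^L$ values, and $\mathcal A$ has at most $L$ non-singletons.

Singleton keys are the servers' private coins. Without other keys, the size is just the upload in bits.

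### 3.2 Privacy Guarantees

For a coalition $T$ and a target client $j$, let $\mathcal G_{T,j}$ consist of $\phi$, the inputs and messages of all other clients, the messages $s_{j,T}$, and all keys $r_A$ with $A\cap T\neq\emptyset$. The coalition's *view* is $(\mathcal G_{T,j},y_1,\dots,y_n)$.

**Definition 3.2.** A protocol is *$(\rho,\delta)$-private* if, for every $j$, every $|T|\le\tau$ and all inputs of the other clients, the views for $x_j=0$ and $x_j=1$ are $(\rho,\delta)$-close.

This is the coalition considered in [1], but here it is passive and computationally unbounded. A lower bound faces three difficulties.

**Challenge 1.** The bound is false for one client, who can add noise to its bit and Shamir-share the result. The proof must use the fact that many mutually distrustful clients need protection at once.

**Challenge 2.** The servers' states can overlap arbitrarily, so the conditional expectations onto them need not commute. The noise cannot simply be split according to who knows it.

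**Challenge 3.** Servers gain from noise on which they agree only approximately. The approximation error is inverse polynomial, so it cannot be summed over exponentially many sets.

## 4 The Lower Bound

**Theorem 4.1.** *Let $\tau+\theta=n-1$, so that $t=\tau+1$ and $h=\theta+1$. Let $8\delta\le\rho\le1/32$ and $N\ge\max\{n^4,n^2/\rho\}$. Every $(\rho,\delta)$-private protocol of size at most $L$ has*

$$V\ \ge\ \frac{t}{2^{12}\rho}\,\max\Big\{1,\frac hK\Big\},\qquad K=\left\lceil\frac{\log(n^5L/\rho)}{\log(n/h)}\right\rceil,$$

*where $K=\infty$ if $h=n$.*

*Proof sketch.* A coalition $T$ can combine its states with the output of any one honest server $i$. It reruns its own servers on resampled messages from all clients except the target. This reveals the target's bit plus a noise term that essentially depends on server $i$ alone. The part of this term hidden from $T$ has variance $O(V/t)$.

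The coalition then averages its $h$ estimates. Testing each server on a different random group of clients gives commuting projections, which split the noise according to who knows it. Noise known to fewer than $K$ servers loses a factor $h/K$ in variance. An entropy decomposition shows that a typical coalition already knows almost all the rest. Privacy therefore forces $KV/(th)=\Omega(1/\rho)$. Appendix A gives the full proof. ∎

**Proposition 4.2 (Other thresholds).** *For any $\tau+\theta<n$, under the same conditions on $\rho,\delta,N$, the bound of Theorem 4.1 holds with $t,h,n,L$ replaced by $t'=\lfloor t/g\rfloor$, $h'=\lfloor h/g\rfloor$, $n'=t'+h'-1$ and $L+1$.*

*Proof.* Write $\tau=g(t'-1)+r$ with $0\le r<g$. Choose disjoint sets of servers $R,G_1,\dots,G_{n'}$ with $|R|=r$ and $|G_b|=g$. Let virtual server $b$ simulate $G_b\cup R$. The private coins of $R$ become one extra key. Any $t'$ virtual servers simulate $t$ real ones, and any $t'-1$ simulate at most $\tau$. Apply Theorem 4.1 to the virtual protocol. ∎

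## 5 Matching Constructions

### 5.1 Committee Schemes

**Definition 5.1.** A *scheme* of size $D$ for a function $f(S,T)$ consists of sets of servers $B_1,\dots,B_D$, called committees, and vectors $u_S,v_T\in\mathbb R^D$ such that:

- $u_S(e)=0$ unless $B_e$ meets $S$;
- $v_T(e)=0$ unless $B_e$ misses $T$;
- $\langle u_S,v_T\rangle=f(S,T)$.

Its *cost* is $\max_S\|u_S\|\cdot\max_T\|v_T\|$. A *counting scheme* is a scheme for $f=1$ on the pairs with $|S|=t$ and $|T|=\tau$.

Given a counting scheme, each client sends every committee one share and one seed. A committee's members publish the sum of its shares, plus noise derived from the XOR of its seeds. The verifier decodes with $u_S$, and $v_T$ certifies privacy.

**Theorem 5.2.** *Let $\rho,\delta\in(0,1)$ and $N\ge1$. In each case below there is a $(\rho,\delta)$-private protocol without keys whose upload is $O(nD\log(2DN/(\rho\delta)))$ bits.*

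1. *For any $\tau+\theta<n$: $V\le8\pi t/(g\rho)$ and $D=(n+2)2^n$.*
2. *For any $\tau+\theta<n$ and integers $1\le k\le n$, $q\ge1$:*
$$V\le\frac{8\pi(2\pi)^{2q}n^2}{k\rho},\qquad\log D\le k+O\big(q(n/k)^{1/q}\log(n+2)\big).$$
3. *For $\tau+\theta=n-1$: $V\le256\,th/\rho$ and $D=O(n^2)$.*

*Proof sketch.* A counting scheme of cost $\Lambda$ gives error $4\Lambda^2/\rho$. Part 1 reads the vectors of [14, 15] as a scheme, and Part 3 uses a random code. For Part 2, we use the vectors of [14] inside blocks of $k$ servers and merge the blocks along a tree of depth $q$. A merge uses only the number of servers present in each child, which keeps the size small. Appendix B gives the full proof. ∎

### 5.2 Tightness

Let $V^*(L)$ be the infimum of the errors of $(\rho,\delta)$-private protocols of size at most $L$.

**Theorem 5.3.** *Let $8\delta\le\rho\le1/32$ and $N\ge\max\{n^4,n^2/\rho\}$, with $1/\rho$, $\log N$ and $\log(1/\delta)$ bounded by a fixed polynomial in $n$. Fix $\gamma\in(0,1)$ and let $n$ be large.*

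1. *If $\tau=\theta=(n-1)/2$ and $n^\gamma\le k\le n$, then $V^*(2^k)=\Theta(n^2/(k\rho))$.*
2. *If $\tau+\theta=n-1$, $\theta+1\le n^{1-\gamma}$, and $L$ is any sufficiently large fixed polynomial in $n$, then $V^*(L)=\Theta(n(\theta+1)/\rho)$.*
3. *For any $\tau+\theta<n$, $\inf_LV^*(L)=\Theta(t/(g\rho))$.*

*The constants depend only on $\gamma$ and the polynomials.*

*Proof.* In Part 1, Theorem 4.1 has $K=O(k)$. For the upper bound, use Theorem 5.2(2) with block size $\lfloor k/2\rfloor$ and $q=\lceil2/\gamma\rceil$. The upload is $2^{k/2+O(n^{\gamma/2}\log n)}\le2^k$.

In Part 2, $\log(n/h)\ge\gamma\log n$, so $K=O(1)$, and Theorem 5.2(3) matches. Part 3 combines Proposition 4.2 with Theorem 5.2(1). ∎

## 6 Limitations and Discussion

The lower bound concerns statistical privacy. VDDP also admits mechanisms whose privacy is inherently computational, such as those built on homomorphic encryption, and we say nothing about them. The absence of server interaction is also essential, since servers that can talk may secret-share their noise [19].

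Tightness is in terms of $\rho$. For $(\epsilon,\delta)$-DP our upper and lower bounds differ by a further factor $O(\log(1/\delta))$. At $\tau=\theta=(n-1)/2$ with polynomial uploads, the optimum lies between $\Omega(n^2/(\rho\log n))$ and $O(n^2/\rho)$. Some condition on $N$ is necessary, because local noise gives error $O(N/\rho)$, but we do not know whether $n^4$ is the right one.

Our constructions are analyzed for passive coalitions and for rejections that do not depend on the noise. A verifiable implementation would also have to ensure that all members of a committee receive the same messages and the same verifier coins. We have not analyzed such an implementation.

## 7 Conclusions

With statistical privacy and many clients, fault tolerance in the client-server-verifier setup has a price that no choice of sharing scheme avoids. At the majority threshold, improving the error from order $n^2/\rho$ by a factor $k$ takes $2^{\Theta(k)}$ bits per client, for $n^\gamma\le k\le n$. The exact trade-off for smaller $k$, and the trade-off under pure DP, remain open.

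## Appendix A: Additional Details of the Lower Bound

Throughout, $t=\tau+1$, so $t+h=n+1$. In averages, $T$ is a uniform $\tau$-set, $i$ is uniform outside $T$, $S$ is a uniform $t$-set, and $j$ is a uniform client.

### A.1 What one upload can hide

Let $s=(s_1,\dots,s_n)$ be a random tuple with finitely many values. To *redraw* a tuple given $Y\subseteq[n]$ is to replace it by a fresh sample of $s$, conditioned to agree with it on $Y$. Redrawing preserves the law of $s$.

For disjoint $B,T\subseteq[n]$, start from $s$. For each $i\in B$ in increasing order, redraw the current tuple given $\{i\}\cup\{i'\in T:i'<i\}$. Call the result $s'$, and put

$$\iota(B\mid T)=\mathrm I(s;s'\mid s'_T)\ge0.$$

If the coordinates of $s$ are collections of independent keys, this is the entropy of the keys known to everyone in $B$ and to no one in $T$. The next two lemmas hold for every distribution.

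**Lemma A.1.** *For every $Y\subseteq[n]$, $\sum_{B\subseteq Y}\iota(B\mid Y\setminus B)=\mathrm H(s)$.*

*Proof.* We use induction on $|Y|$. For $Y=\emptyset$ the sum is $\mathrm I(s;s)$. Otherwise let $i=\max Y$, partition $Y-i$ into $B$ and $T$, and let $s'$ be the tuple for $(B,T)$. By the chain rule,

$$\iota(B\mid T)=\mathrm I(s;s'_i\mid s'_T)+\mathrm I(s;s'\mid s'_{T+i}).$$

The tuple for $(B,T+i)$ is also $s'$, so the second term is $\iota(B\mid T+i)$.

The tuple $s''$ for $(B+i,T)$ is $s'$ redrawn given $T+i$. It agrees with $s'$ on $T+i$, and given those coordinates it is independent of $s$. So the first term equals $\mathrm I(s;s''\mid s''_T)=\iota(B+i\mid T)$. Summing over the partitions completes the induction. ∎

**Lemma A.2.** *Let $v$ be a Hilbert-valued function of $s$ with $\|v\|\le M$ pointwise. For disjoint $B,T$,*

$$\operatorname{Var}(v\mid s_T)\le4|B|\sum_{i\in B}\operatorname{Var}(v\mid s_i)+8M^2\,\iota(B\mid T).$$

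*Proof.* The redraw for $i\in B$ conditions on a set containing $i$. It therefore changes $v$ by at most $2\operatorname{Var}(v\mid s_i)$ in mean square. By Cauchy–Schwarz,

$$\mathbb E\|v(s)-v(s')\|^2\le2|B|\sum_{i\in B}\operatorname{Var}(v\mid s_i).$$

Let $s^*$ be $s'$ redrawn given $T$. Conditioning on $(s,s')$ shows that $\mathbb E\|v(s)-v(s^*)\|^2\ge\operatorname{Var}(v\mid s_T)$.

Let $P$ and $P^*$ be the laws of $(s,s')$ and $(s,s^*)$. Then $\mathrm{Hel}(P,P^*)^2\le\mathrm{KL}(P\|P^*)=\iota(B\mid T)$. For $\Delta(a,a')=\|v(a)-v(a')\|\le2M$, the triangle inequality gives

$$\|\Delta\sqrt{P^*}\|_2\le\|\Delta\sqrt P\|_2+2M\,\mathrm{Hel}(P,P^*).$$

Square this and use $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma A.3.** *Let $\mathrm H(s)\le L$ and $1\le K\le h$. There are numbers $\lambda(T)\ge0$, depending only on $K$ and the law of $s$, such that*

$$\mathbb E_T\lambda(T)\le(K+1)L(h/n)^K$$

*and the following holds for each $\tau$-set $T$. Let $(v_C)$ be Hilbert-valued functions of $s$, indexed by the $K$-subsets of $[n]\setminus T$, with $\sum_C\|v_C\|^2\le M^2$ pointwise. Then*

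$$\sum_C\operatorname{Var}(v_C\mid s_T)\le4K\sum_C\sum_{i\in C}\operatorname{Var}(v_C\mid s_i)+8M^2\lambda(T).$$

*Proof.* Since $1+t/h\ge n/h$, the binomial theorem gives some $0\le b\le K$ with $\binom Kb(t/h)^b\ge(n/h)^K/(K+1)$. Put

$$\lambda(T)=\binom Kb^{-1}\sum_{B\cap T=\emptyset,\ |B|=b}\iota(B\mid T).$$

Apply Lemma A.2 to $v=(v_C)_{C\supseteq B}$ for each such $B$, and sum. Each $C$ occurs $\binom Kb$ times, which gives the inequality.

For the average, group the pairs $(B,T)$ by their union. Lemma A.1 gives

$$\mathbb E_T\sum_B\iota(B\mid T)\le L\binom n{\tau+b}\Big/\binom n\tau\le L(h/t)^b.$$

The last step uses $\binom n{l+1}/\binom nl\le h/t$ for $l\ge\tau$. The choice of $b$ finishes the proof. ∎

### A.2 Averaging over honest servers

Fix the public coins, and let the inputs $X_j=2x_j-1$ be independent uniform signs. The *rows* $\omega_j=(X_j,s_j)$ and the keys are then mutually independent. We work in $L^2$ of this product space, with three kinds of orthogonal projections:

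- $P_{j,Y}$ averages row $j$ conditionally on $s_{j,Y}$, and leaves the other variables fixed.
- $E_A$ averages the key $r_A$.
- $Q_{T,j}=\mathrm{Id}-\mathbb E[\,\cdot\mid\mathcal G_{T,j}]=\mathrm{Id}-P_{j,T}\prod_{A\cap T=\emptyset}E_A$ extracts the part hidden from the coalition.

**Lemma A.4.** *Let the protocol have size at most $L$, and let $2\le K\le h$. For each $T$ and $i\notin T$, let $f_{T,i}$ be a function of $\mathbf c_i$ with $|f_{T,i}|\le M$. Put $\bar f_T=\frac1h\sum_{i\notin T}f_{T,i}$. Then*

$$\mathbb E\|Q_{T,j}\bar f_T\|^2\le\frac Kh\,\mathbb E\|Q_{T,j}f_{T,i}\|^2+\frac{4Kh^2}N\,\mathbb E\|\bar f_T\|^2+9(K+1)M^2L\Big(\frac hn\Big)^K.$$

*Proof.* Fix $T$, and abbreviate $f_i=f_{T,i}$, $\bar f=\bar f_T$ and $Q=Q_{T,j}$. Let $m=\lfloor(N-1)/h\rfloor$, so that $m+1\ge N/h$. Along with $j$, choose uniformly random disjoint $m$-sets $J_i\subseteq[N]-j$, one for each $i\notin T$. Define

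$$\Theta_i=\prod_{A\not\ni i}E_A\prod_{j'\in J_i}P_{j',\{i\}}.$$

Because the $J_i$ are disjoint and avoid $j$, these projections commute with one another, with $Q$, and with every $P_{j,Y}$. Also $\Theta_if_i=f_i$.

For $B\subseteq[n]\setminus T$, put

$$\Theta^B=\prod_{i\in B}\Theta_i\prod_{i\notin B\cup T}(\mathrm{Id}-\Theta_i).$$

These are mutually orthogonal projections that sum to $\mathrm{Id}$, and $\Theta^Bf_i=0$ for $i\notin B$. For a $K$-set $C$, let $\Pi_C$ be the sum of $\Theta^B$ over the sets $B$ whose $K$ smallest elements form $C$. Then

$$\|Q\bar f\|^2=\sum_{|B|<K}\|\Theta^BQ\bar f\|^2+\sum_C\|Q\Pi_C\bar f\|^2.\tag{2}$$

*Small sets.* The first sum in (2) equals

$$\frac1{h^2}\sum_{|B|<K}\Big\|\sum_{i\in B}\Theta^BQf_i\Big\|^2\le\frac K{h^2}\sum_{i\notin T}\|Qf_i\|^2.$$

This gives the first term of the lemma.

*Large sets.* Call $T$ bad if it misses some $A\in\mathcal A$ with $|A|\ge K$. This has probability at most $L(h/n)^K$. For bad $T$, bound the second sum in (2) by $M^2$.

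Suppose $T$ is not bad. The function $\Pi_C\bar f$ depends on a key $r_A$ only if $A\supseteq C$, and every such $A$ meets $T$. Hence $Q\Pi_C\bar f=(\mathrm{Id}-P_{j,T})\Pi_C\bar f$.

Regard $\Pi_C\bar f$ as a function $v_C$ of $s_j$, with values in $L^2$ of the other rows and the keys. The $\Pi_C$ act only on that space and are mutually orthogonal. So $\sum_C\|v_C(s_j)\|^2\le M^2$ for every value of $s_j$. Lemma A.3, applied to $s_j$ with its numbers $\lambda_j(T)$, gives

$$\begin{aligned}\sum_C\|Q\Pi_C\bar f\|^2&\le4K\sum_{i\notin T}\sum_{C\ni i}\|(\mathrm{Id}-P_{j,\{i\}})\Pi_C\bar f\|^2+8M^2\lambda_j(T)\\&\le4K\sum_{i\notin T}\|(\mathrm{Id}-P_{j,\{i\}})\Theta_i\bar f\|^2+8M^2\lambda_j(T),\end{aligned}$$

because $\sum_{C\ni i}\Pi_C\preceq\Theta_i$.

For each $i$, condition on the set $J=J_i+j$, in which $j$ is uniform. The $m+1$ projections

$$(\mathrm{Id}-P_{j,\{i\}})\prod_{j'\in J-j}P_{j',\{i\}},\qquad j\in J,$$

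are mutually orthogonal, and $\bar f$ does not depend on the choice of $j$. So the $i$th summand has expectation at most $\|\bar f\|^2/(m+1)\le h\|\bar f\|^2/N$.

Finally, average over $T$, using the bound on $\mathbb E_T\lambda_j(T)$ and adding the contribution of bad $T$. ∎

### A.3 Isolating one server's noise

We keep the setting of Section A.2. Let $\mathcal E_S=2F_S-N-\sum_jX_j$, which is twice the estimation error. For $i\notin T$, put

$$Z_{T,i}=\mathbb E[\mathcal E_{T+i}\mid\mathbf c_i],\qquad Z_{T,i,j}=\mathbb E[\mathcal E_{T+i}\mid\mathbf c_i,\omega_j].$$

**Lemma A.5.** *Suppose that $\mathbb E_S\|\mathcal E_S\|^2\le\sigma^2$ and $N\ge t$. Then:*

1. *$X_j+Z_{T,i,j}$ is a function of the view of $(T,j)$;*
2. *$\mathbb E\|Z_{T,i,j}-Z_{T,i}\|^2\le\sigma^2/N$;*
3. *$\mathbb E\|Q_{T,j}Z_{T,i}\|^2\le4\sigma^2/t$.*

*Proof.* (1) The estimator $F_{T+i}$ is a function of $y_i$ and the states of the servers in $T$. Conditioning on $(\mathbf c_i,\omega_j)$ fixes $y_i$, the messages $s_{j,T}$, and the keys that $i$ shares with $T$. All of these are in the view.

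The remaining arguments are $(s_{j',T})_{j'\ne j}$ and the other keys of $T$. Their conditional law is determined by $(s_{j',i})_{j'\ne j}$, which is also in the view. So $\mathbb E[F_{T+i}\mid\mathbf c_i,\omega_j]$ is a function of the view, and hence so is

$$X_j+Z_{T,i,j}=2\,\mathbb E[F_{T+i}\mid\mathbf c_i,\omega_j]-N-\sum_{j'\ne j}\mathbb E[X_{j'}\mid s_{j',i}].$$

(2) The difference $Z_{T,i,j}-Z_{T,i}$ is the projection of $\mathcal E_{T+i}$ onto the functions of $(\mathbf c_i,\omega_j)$ that have mean zero given $\mathbf c_i$. The rows are independent given $\mathbf c_i$, so these subspaces are orthogonal for different $j$. Apply Bessel's inequality, and note that $T+i$ is a uniform $t$-set.

(3) Fix $S$ and distinct clients $(j_i)_{i\in S}$. Put $R_i=Q_{S-i,j_i}Z_{S-i,i,j_i}$. The operator $\mathrm{Id}-Q_{S-i,j_i}$ averages only row $j_i$ and some keys, so $R_i$ is still a function of $(\mathbf c_i,\omega_{j_i})$. Therefore

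$$\langle\mathcal E_S,R_i\rangle=\langle Z_{S-i,i,j_i},R_i\rangle=\|R_i\|^2.$$

For $i'\in S-i$, the pair $(\mathbf c_i,\omega_{j_i})$ is determined by $\mathcal G_{S-i',j_{i'}}$. Thus $R_i\perp R_{i'}$, and Bessel's inequality gives $\sum_{i\in S}\|R_i\|^2\le\|\mathcal E_S\|^2$.

Averaging over $S$ and the $j_i$ yields $\mathbb E\|Q_{T,j}Z_{T,i,j}\|^2\le\sigma^2/t$. Part 2 and the triangle inequality now give $(\mathbb E\|Q_{T,j}Z_{T,i}\|^2)^{1/2}\le\sigma/\sqrt t+\sigma/\sqrt N\le2\sigma/\sqrt t$. ∎

### A.4 Proof of Theorem 4.1

Put $\sigma^2=\frac t{512\rho}\max\{1,h/K\}$, and suppose for a contradiction that $V\le\sigma^2/8$. Since $N\ge n^2/\rho$, we have $\sigma/\sqrt N\le1/16$.

*Fixing the public coins.* Take uniform inputs, and let $W_{T,j}$ be the conditional expectation of $X_j$ given the view of $(T,j)$. Fix the other inputs, and let $p_0,p_1$ be the densities of the two views. By (1),

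$$\mathbb EW_{T,j}^2=\int\frac{(p_1-p_0)^2}{2(p_0+p_1)}\le\mathrm{Hel}(p_0,p_1)^2\le4\rho.$$

Also $\mathbb E\mathcal E_S^2\le4V\le\sigma^2/2$. Thus $\mathcal E_S^2/\sigma^2+W_{T,j}^2/(8\rho)$ has mean at most $1$, and we can fix $\phi$ so that

$$\mathbb E_S\|\mathcal E_S\|^2\le\sigma^2,\qquad\mathbb E_{T,j}\|W_{T,j}\|^2\le8\rho\le\tfrac14.$$

*Clipping.* Let $f_{T,i}$ be $Z_{T,i}$ clipped to $[-M,M]$, where $M=4\sigma^2$. Clipping increases neither norms nor conditional variances. By Lemma A.5(3),

$$\mathbb E\|f_{T,i}\|^2\le\sigma^2,\qquad\mathbb E\|Q_{T,j}f_{T,i}\|^2\le4\sigma^2/t.\tag{3}$$

*Privacy requires hidden noise.* Let $U=X_j-W_{T,j}$. It is orthogonal to every function of the view, and $\|U\|\le1$ and $|U|\le2$. By Lemma A.5(1),

$$-\mathbb E\langle U,Z_{T,i,j}\rangle=\mathbb E\langle U,X_j\rangle=1-\mathbb E\|W_{T,j}\|^2\ge\tfrac34.$$

Replacing $Z_{T,i,j}$ by $Z_{T,i}$ changes the left side by at most $1/16$, by Lemma A.5(2). Replacing that by $f_{T,i}$ changes it by at most $2\sigma^2/(4M)=1/8$, because $(|z|-M)_+\le z^2/(4M)$.

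Since $Q_{T,j}U=U$, we have

$$-\langle U,f_{T,i}\rangle=\langle W_{T,j},Q_{T,j}f_{T,i}\rangle-\langle Q_{T,j}X_j,f_{T,i}\rangle.$$

The functions $Q_{T,j}X_j=X_j-\mathbb E[X_j\mid s_{j,T}]$ have mean zero and norm at most one, and they depend on different rows. They are therefore orthogonal, and the last inner product has average absolute value at most $\sigma/\sqrt N\le1/16$.

Together these give $\mathbb E\langle W_{T,j},Q_{T,j}\bar f_T\rangle\ge\frac12$. By Cauchy–Schwarz,

$$\mathbb E\|Q_{T,j}\bar f_T\|^2\ge\frac1{32\rho}.\tag{4}$$

*There is too little hidden noise.* If $K\ge h$, convexity and (3) bound the left side of (4) by $4\sigma^2/t=1/(128\rho)$, a contradiction.

Otherwise $5\le K<h$ and $\sigma^2=th/(512K\rho)$. Then $M\le n^2/(128\rho)$, and the definition of $K$ gives $(h/n)^K\le\rho/(n^5L)$. By Lemma A.4 and (3), the left side of (4) is at most

$$\frac{4K\sigma^2}{th}+\frac{4Kh^2\sigma^2}N+9nM^2L\Big(\frac hn\Big)^K\le\frac1{128\rho}+\frac{th^3}{128N\rho}+\frac9{128^2\rho}\le\frac3{128\rho},$$

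where we used $N\ge n^4$. This again contradicts (4). ∎

## Appendix B: Additional Details of the Constructions

### B.1 From schemes to protocols

**Lemma B.1.** *For $\rho,\delta\in(0,1)$, a counting scheme of size $D$ and cost $\Lambda$ yields a $(\rho,\delta)$-private protocol without keys, with $V\le4\Lambda^2/\rho$ and upload $O(nD\log(2DN/(\rho\delta)))$.*

*Proof.* Rescale so that $\|v_T\|\le1$ and $\|u_S\|\le\Lambda$. Let $v_0$ be one of the $v_T$, and let $\mathcal V$ be the orthogonal complement of the span of the $u_S$. Every $v_T-v_0$ lies in $\mathcal V$. Let $\lfloor\cdot\rceil$ round each coordinate to the nearest multiple of $1/(N\sqrt D)$. This moves a vector by at most $1/(2N)$.

*Noise.* Let $\zeta=\lfloor\mathcal N(0,2/\rho)\rceil$. By Chebyshev's inequality, all but $\delta/(8D)$ of its mass lies on a symmetric set of $\mathrm{poly}(2DN/(\rho\delta))$ values. Round the probabilities of those values down to multiples of $2^{-\kappa}$, and move all remaining mass to zero.

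For a suitable $\kappa=O(\log(2DN/(\rho\delta)))$, this gives a function $\mathsf{Noise}$ of $\kappa$ fair bits that is within total variation $\delta/(4D)$ of $\zeta$. It is symmetric and has second moment at most $(\sqrt{2/\rho}+\frac12)^2$.

*Protocol.*

1. Client $j$ draws a standard Gaussian $\xi$ on $\mathcal V$, and replaces it by $0$ if $\|\xi\|^2>4D/\delta$. It sets $w_j=\lfloor x_jv_0+4\xi/\delta\rceil$.
2. For each $e$, it sends $w_j(e)$ and one uniform seed $z_{j,e}\in\{0,1\}^\kappa$ to all members of $B_e$.
3. Each member of $B_e$ publishes $y(e)=\sum_jw_j(e)+\mathsf{Noise}(\bigoplus_jz_{j,e})$.
4. The verifier outputs $\langle u_S,y\rangle$. Every coordinate it needs is published by a server in $S$.

The upload is as claimed.

*Error.* The masks lie in $\mathcal V$ and cancel. Rounding contributes at most $\Lambda/2$, and the noise is independent of it and has mean zero. So $V\le\Lambda^2(\frac14+(\sqrt{2/\rho}+\frac12)^2)\le4\Lambda^2/\rho$.

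*Privacy.* It suffices to take $|T|=\tau$. Remove the truncation of the target's $\xi$, and give the committees that miss $T$ exact copies of $\zeta$. The target's seeds for those committees are uniform and outside the view, so the two changes move each view by at most $\delta/2$.

When $x_j=1$, also replace $v_0$ by $v_T$. This shifts a Gaussian of scale $4/\delta$ by at most $2$ within $\mathcal V$, which costs at most $\delta/4$ by Pinsker's inequality.

Now condition on $\xi$, the other clients' messages and the seeds seen by $T$. The two values of $w_j$ are $\lfloor4\xi/\delta\rceil$ and $\lfloor v_T+4\xi/\delta\rceil$. They agree on every committee that meets $T$, and they differ by at most $2$ in norm. The remaining outputs are the rounding of a Gaussian mechanism with variance $2/\rho$ and sensitivity $2$. Its Rényi divergences are at most $\alpha\rho$. Mixing over the conditioned variables preserves this bound. ∎

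### B.2 The recursive scheme

We use three operations.

- **Sums.** Balancing the norms of schemes and concatenating them gives a scheme for any nonnegative linear combination. Sizes add, and costs add with the same coefficients.
- **Products.** Multiplying $f$ by any $\langle a_S,b_T\rangle$, with $a_S,b_T\in\mathbb R^{D'}$, multiplies the size by $D'$ and the cost by at most $\max\|a_S\|\max\|b_T\|$. Take tensor products and keep the committees.
- **Integration.** Let $\nu$ have density $2\nu$ on $(0,1)$. Then $\mathbb E[\ell\nu^{2\ell-2}]=1$ for $1\le\ell\le n$. By Carathéodory's theorem, some distribution on at most $n+2$ points preserves these $n$ means and the mean of any one further integrable function. We take that function to be the cost, so averages over $\nu$ below are sums of at most $n+2$ terms.

Write $d=|S|-|T|$. Call $G\subseteq[n]$ *$(c,D)$-good* if there is an integer function $\ell(S,T)$ on pairs of subsets of $G$, with $\max\{0,d\}\le\ell\le|G|$, such that for every $\nu\in(0,1)$ the function

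$$\ell\,\nu^{2\ell-d-1}$$

has a scheme of size at most $D$ and cost at most $c/\sqrt{1-\nu^2}$.

**Lemma B.2 (after Belovs [14]).** *Every $G$ is $(\sqrt{|G|},2^{|G|})$-good. When only sets $S$ of size $t$ are considered, $\sqrt{|G|}$ can be replaced by $\sqrt t$.*

*Proof.* Let $p=1-\nu^2$ and $w(B)=p^{|B|}(1-p)^{|G|-|B|}$. Use each $B\subseteq G$ as a committee, with

$$u_S(B)=\frac{\sqrt{w(B)}}{p\,\nu^{|S|-1}}\,\mathbf 1[|B\cap S|=1],\qquad v_T(B)=\frac{\sqrt{w(B)}}{\nu^{|T|}}\,\mathbf 1[B\cap T=\emptyset].$$

Then $\|u_S\|^2=|S|/p$ and $\|v_T\|=1$. Let $\ell=|S\setminus T|$. The sets $B$ on which both indicators hold have total weight $\ell p\,\nu^{2(|T|+\ell-1)}$. Hence $\langle u_S,v_T\rangle=\ell\nu^{2\ell-d-1}$. ∎

**Lemma B.3.** *A union of $a$ disjoint $(c,D)$-good sets is $(\pi ac,(n+2)^{a+2}D)$-good.*

*Proof.* For $\mu\in(0,1)$, let $\psi_\mu(d)=d\mu^{d-1}$ if $d\ge1$, and $\psi_\mu(d)=0$ otherwise. Then

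$$\psi_\mu(d)=\sum_{r=1}^n\big(\mu^{|S|-r}\mathbf 1[r\le|S|]\big)\big(\mu^{r-1-|T|}\mathbf 1[r>|T|]\big).$$

This is an inner product in $\mathbb R^n$ of vectors with squared norm at most $1/(1-\mu^2)$.

On one good set we have

$$\psi_\mu(d)=\mathbb E_\nu\big[\psi_{\mu\nu}(d)\cdot\ell\nu^{2\ell-d-1}\big].$$

Indeed, both sides vanish for $d\le0$. For $d\ge1$ we have $\ell\ge1$, and the integrand is $\psi_\mu(d)\,\ell\nu^{2\ell-2}$. So $\psi_\mu(d)$ has a scheme of size $n(n+2)D$ and cost at most

$$\int_0^1\frac{2c\,\nu\,\mathrm d\nu}{(1-\mu^2\nu^2)\sqrt{1-\nu^2}}=\frac{2c\arcsin\mu}{\mu\sqrt{1-\mu^2}}\le\frac{\pi c}{\sqrt{1-\mu^2}}.$$

Now let the sets be $G_1,\dots,G_a$. Put $d_b=|S\cap G_b|-|T\cap G_b|$ and, for the union, define $\ell=\sum_b\max\{0,d_b\}$. This lies in the required range, and $\sum_b|d_b|=2\ell-d$. Therefore

$$\ell\mu^{2\ell-d-1}=\sum_{b=1}^a\psi_\mu(d_b)\prod_{b'\ne b}\mu^{|d_{b'}|}.$$

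The matrix $(\mu^{|x-x'|})_{0\le x,x'\le n}$ is positive semidefinite with unit diagonal. Each factor $\mu^{|d_{b'}|}$ is thus an inner product of unit vectors in $\mathbb R^{n+1}$. The total cost is at most $\pi ac/\sqrt{1-\mu^2}$, and the size is at most $a(n+1)^{a-1}n(n+2)D\le(n+2)^{a+2}D$. ∎

### B.3 Proof of Theorem 5.2

By Lemma B.1, it suffices to construct counting schemes. Suppose that $[n]$ is $(c,D)$-good. For $|S|=t$ and $|T|=\tau$ we have $d=g$ and $1=\mathbb E_\nu[\nu^{g-1}\cdot\ell\nu^{2\ell-g-1}]$. This gives a counting scheme of size $(n+2)D$ and cost at most

$$2c\int_0^{\pi/2}\sin^gx\,\mathrm dx\le c\sqrt{2\pi/g},\tag{5}$$

by the standard bound on Wallis integrals.

*Part 1.* Apply (5) to Lemma B.2, with $c=\sqrt t$.

*Part 2.* Let $a=\lceil(n/k)^{1/q}\rceil\le2(n/k)^{1/q}$. Partition $[n]$ into $a^q$ blocks of size at most $k$, some possibly empty. Apply Lemma B.2 to the blocks, and then Lemma B.3 at $q$ successive levels. This shows that $[n]$ is good with

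$$c=(\pi a)^q\sqrt k\le(2\pi)^qn/\sqrt k,\qquad D=2^k(n+2)^{q(a+2)}.$$

Now apply (5).

*Part 3.* Let $m$ be even, and make each server the only member of $m$ committees. Draw a vector $\mathbf a\in\mathbb R^{nm}$ and a matrix $\mathbf A$ with $nm$ rows and $\tau m+m/2$ columns, all with independent standard Gaussian entries. Subscripts select the rows of a set of servers.

Let $p_S$ be the component of $\mathbf a_S$ orthogonal to the columns of $\mathbf A_S$, and set $u_S=p_S/\|p_S\|^2$, extended by zeros. Let $z_T$ be the shortest solution of $\mathbf A_Tz=-\mathbf a_T$, and set $v_T=\mathbf a+\mathbf Az_T$. Almost surely these vectors form a counting scheme.

By rotation invariance,

$$\|u_S\|^{-2}\sim\chi^2_{m/2},\qquad\|z_T\|^2\sim\frac{\chi^2_{\tau m}}{\chi^2_{m/2+1}},\qquad\frac{\|v_T\|^2}{1+\|z_T\|^2}\sim\chi^2_{hm}.$$

For the middle identity, rotate $\mathbf a_T$ onto the first axis. The denominator is then the squared distance from the first row of $\mathbf A_T$ to the span of the others. If $\tau=0$, then simply $z_T=0$.

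Each of these at most $4\cdot2^n$ chi-squared variables is within a factor two of its mean, except with probability $e^{-\Omega(m)}$. For a suitable $m=O(n)$, some outcome satisfies all these bounds. It has $\|u_S\|^2\le4/m$ and $\|v_T\|^2\le2hm(1+8\tau)\le16thm$. The squared cost is therefore at most $64th$, and the size is $nm=O(n^2)$. ∎
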